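# ORTHOGONAL VERIFICATION WIDTH OF GAUSSIAN PARITY DEPENDS ON THE DIMENSION MODULO FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quadratic optimal transport (OT) cost is bounded below by the sum of its projected costs over orthogonal blocks. For the even and odd vertices of the $d$-cube, such certificates need a block of dimension $d$ in the coordinate basis. We ask how much of this obstruction remains when the prover chooses the basis. On the cube, width $O(1/\varepsilon)$ certifies relative tolerance $\varepsilon>0$ in every dimension, and width one is exact if and only if a Hadamard matrix of order $d$ exists. We then spread the two parity classes by a discrete Gaussian of scale $s\ge2$. For fixed $\varepsilon\in(0,1)$ and $d$ not divisible by four, the least width over all bases is $\min\{d,s^2\}$, up to a factor $O(\log^3 d)$. When $s^2\gg d\log^3d$, it is asymptotic to $(1-\varepsilon)d$ for odd $d$ and to $(1-\varepsilon)d/2$ for $d\equiv2\pmod 4$. For all large multiples of four it is at most three, at every scale. The lower bound rests on an exclusion principle for Gaussians on the checkerboard lattice and on the reverse Minkowski theorem.

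## 1 INTRODUCTION

A block certificate for OT involves two choices: the size of the blocks and their position. Size determines the dimension of the transport problems that a verifier must check. Position costs only a change of basis. A lower bound on size is therefore most informative when it holds for every position.

Anonymous (2027) introduced verification width and proved that the parity instance has full width under coordinate blocks, although four edges refute each of its full-support suboptimal plans. That paper observes empirically that certificates change with the basis, and it leaves the basis-free width undetermined. This leads to our question:

*If the prover may use any orthogonal decomposition, how wide must a certificate for parity be?*

The answer is arithmetic. An even and an odd point differ by an integer vector with odd coordinate sum, and every sign vector has a nonzero inner product with that difference. Good one-dimensional views are thus plentiful. The difficulty is to make them orthogonal: two orthogonal sign vectors require $2\mid d$, and three require $4\mid d$. We determine, up to logarithms, when this obstruction extends to arbitrary real subspaces and approximate certificates. Section 5 covers earlier work.

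**Three contributions. (1) A lower bound in every basis.** For Gaussian parity at scale $s\ge2$, blocks of dimension at most $k$ certify at most a fraction $\kappa k/d+O(k\log^3(ds)/s^2)$ of the cost. Here $\kappa=1$ for odd $d$ and $\kappa=2$ for $d\equiv2\pmod4$.

**(2) Matching certificates.** The coefficient $\kappa$ is optimal, and the dependence on $s^2$ is optimal up to logarithms. In particular, the original cube instance has bounded basis-free width at every fixed positive tolerance.

**(3) Collapse at multiples of four.** If $4\mid d$, width three certifies tolerance $O(d^{-2/5})$ at every scale. Exactness of width one for all such $d$ is equivalent to the Hadamard conjecture.

## 2 PROBLEM SETUP AND BASIS-FREE WIDTH

Call an integer vector *even* or *odd* according to its coordinate sum. Let $D\subset\mathbb Z^d$ be the lattice of even vectors, and put $e=e_1$ and $\xi=(\tfrac12,\dots,\tfrac12)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Logarithms are natural.

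**Definition 1 (Gaussian parity).** For $s>0$, let $X\in\xi+\mathbb Z^d$ have probabilities proportional to $\exp(-\pi\|x\|^2/s^2)$. For $s=0$, let $X$ be uniform on $\{\pm\frac12\}^d$. The measures $\mu^+$ and $\mu^-$ are the laws of $X$ conditioned on $X-\xi$ being even and odd, respectively.

Each class has probability $1/2$, by reflection of one coordinate. The case $s=0$ is the instance of Anonymous (2027) scaled by $1/2$, so our tolerance $\varepsilon$ corresponds to $4\varepsilon$ there.

For a subspace $E$ with projector $P_E$, and an orthogonal decomposition $\mathcal P=\{E_r\}$ of $\mathbb R^d$, write

$$V(E):=W_2^2\big((P_E)_\#\mu^+,(P_E)_\#\mu^-\big),\qquad L_{\mathcal P}:=\sum_rV(E_r).$$

**Proposition 2 (Value of one block).** *We have $W_2^2(\mu^+,\mu^-)=1$, and every subspace satisfies*

$$\operatorname{sep}(E):=\inf_{z\text{ odd}}\|P_Ez\|^2\ \le\ V(E)\ \le\ \min_i\|P_Ee_i\|^2\ \le\ \frac{\dim E}{d}.\tag{1}$$

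**Definition 3 (Basis-free width).** For $0\le\varepsilon<1$,

$$w_\varepsilon(d,s):=\min\Big\{\max_r\dim E_r:\ L_{\mathcal P}\ge1-\varepsilon\Big\}.$$

This is the positive verification width of an optimal candidate, minimized over bases. When $4\nmid d$, we set $\kappa=1$ for odd $d$ and $\kappa=2$ otherwise. For $s\ge2$ we write $\ell:=\log(2ds)$.

## 3 POSITIVE HARDNESS IN EVERY BASIS

### 3.1 The main obstruction

**Theorem 4 (Basis-free lower bound).** *Let $4\nmid d$ and $s\ge2$. Every orthogonal decomposition with blocks of dimension at most $k$ satisfies*

$$L_{\mathcal P}\le k\Big(\frac\kappa d+\frac{C\ell^3}{s^2}\Big).\tag{2}$$

By (1), a single block is worth at most $k/d$. At large scales, the whole decomposition is therefore essentially limited to what one block could certify if $d$ is odd, and two blocks if $d\equiv2\pmod4$. The blocks need not be rational or close to sign vectors.

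### 3.2 Noise that hides parity

For a positive definite matrix $A$, define the periodic Gaussian

$$f_A(x):=\frac{\sum_{z\in D+x}\exp(-\pi z^\top A^{-1}z)}{\sum_{z\in D}\exp(-\pi z^\top A^{-1}z)}\in(0,1].$$

The number $f_A(e)$ measures how much Gaussian noise of shape $A$ confuses the two parity classes. A block cannot observe displacements orthogonal to itself, so these act as large noise.

**Lemma 5 (Hidden parity gives a weak block).** *Let $s\ge2$, let $\lambda\ge1$ be an integer, and put $S^2=s^2/\lambda$. Let $K$ be positive definite on $E$, and let $A=K\oplus S^2I_{E^\perp}$. If $f_A(e)\ge1/50$, then*

$$V(E)\le C\lambda\operatorname{tr}K+Cs^2\exp(-\lambda/25)\dim E.$$

Only the trace of $K$ is charged. We may therefore concentrate the noise in the directions where one block interacts with another.

**Lemma 6 (Exclusion principle).** *Let $4\nmid d$. If positive definite matrices $A_1,\dots,A_{\kappa+1}$ satisfy $A_i^{-1}\preceq A_j$ for all $i\ne j$, then $f_{A_i}(e)\ge1/25$ for some $i$.*

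This is the only step of the lower bound that uses the residue of $d$.

### 3.3 Each block involves few other directions

With isotropic $K$, the preceding lemmas are useful only when $s^2$ exceeds $d$. The next lemma replaces the ambient dimension by the block dimension. Put $\tau:=10(\log d+2)$.

**Lemma 7 (Few relevant directions).** *Let $0<\sigma\le1$ and $S\ge20\tau$. Every subspace $E$ admits a subspace $G\subseteq E^\perp$, with $\dim G\le\log(S/\sigma)\dim E$, for which the following holds. For all $K\succeq\sigma^2I_E$ and $\Omega\ge S$, the matrices*

$$A=K\oplus S^2I_{E^\perp},\qquad A'=K\oplus S^2I_G\oplus\Omega^2I_{(E\oplus G)^\perp}$$

*satisfy $|f_{A'}(e)-f_A(e)|\le1/50$.*

Thus arbitrarily large noise outside $E\oplus G$ has little effect. Since $G$ is small, it overlaps substantially with few other blocks. Among $\kappa+1$ blocks with little mutual overlap, Lemma 6 forces one to be weak. A weighted Turán inequality then gives (2).

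## 4 MATCHING CERTIFICATES

A *Hadamard order* is an integer $h$ for which an $h\times h$ sign matrix with orthogonal rows exists.

**Theorem 8 (Certificates valid at every scale).** *Let $s\ge0$ and $0\le\varepsilon<1$.*

1. *$w_0(d,s)=1$ if and only if $d$ is a Hadamard order.*
2. *If $4\mid d$ and $\varepsilon\ge Cd^{-2/5}$, then $w_\varepsilon(d,s)\le3$.*
3. *If $4\nmid d$, then $w_\varepsilon(d,s)\le\min\{d/\kappa,\ (1-\varepsilon)d/\kappa+C\}$.*

These certificates separate the two entire lattice cosets. At small scales it suffices to separate their likely parts, which removes the dependence on $d$.

**Theorem 9 (Dimension-free certificates).** *For every $d\ge1$, $s\ge0$ and $0<\varepsilon<1$,*

$$w_\varepsilon(d,s)\le C\big(s^2+1/\varepsilon\big).$$

*In particular, the parity cube has basis-free width $O(1/\varepsilon)$.*

The construction discards at most four dimensions to reach a multiple of four. It spreads this loss over $O(s^2+1/\varepsilon)$ coordinates, which it rotates so that their likely displacements stay away from nonzero integer vectors.

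**Corollary 10 (The width law).** *Let $4\nmid d$ and $s\ge2$. For $0<\varepsilon<1$,*

$$c(1-\varepsilon)\min\{d,\ s^2/\ell^3\}\le w_\varepsilon(d,s)\le\min\{d,\ C(s^2+1/\varepsilon)\}.$$

*If $\varepsilon$ is fixed, $d\to\infty$ and $s^2/(d\log^3d)\to\infty$, then $w_\varepsilon(d,s)=(1-\varepsilon+o(1))d/\kappa$. If $s\ge Cd^2$ and $0\le\varepsilon\le1/(2d)$, then $w_\varepsilon(d,s)=d/\kappa$.*

Table 1: Basis-free width for fixed $\varepsilon\in(0,1)$ as $d\to\infty$.

| Scale | $d$ odd | $d\equiv2\pmod4$ | $4\mid d$ |
|---|---|---|---|
| $s=0$ (cube) | $O(1)$ | $O(1)$ | $\le3$ |
| $s=d^\alpha$, $0<\alpha\le\frac12$ | $d^{2\alpha+o(1)}$ | $d^{2\alpha+o(1)}$ | $\le3$ |
| $s=d^\alpha$, $\alpha>\frac12$ | $\sim(1-\varepsilon)d$ | $\sim(1-\varepsilon)d/2$ | $\le3$ |

## 5 RELATED WORK

**Verification and projected transport.** The block certificate, its width and the cube instance come from Anonymous (2027), whose lower bound fixes the coordinate basis. Paty & Cuturi (2019) optimize over subspaces, Rowland et al. (2019) use orthogonal slicing directions, and Han (2026) studies equality in sliced lower bounds. Niles-Weed & Shkrob (2026) and Zighem (2026) construct measures whose sliced distance is far below their Wasserstein distance. Our obstruction has a different source: every sign direction attains the largest value allowed by (1), and the loss comes from orthogonality.

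**Gaussians on lattices.** Comparing primal and dual lattices through Gaussian sums follows Banaszczyk (1993). We use two theorems of Regev & Stephens-Davidowitz (2017; 2024), stated in Appendix A.1. Monotonicity of $f_A$ in $A$ is also theirs. The sublattice chosen for Lemma 7 is a step of the canonical filtration used in their reverse Minkowski paper.

**Hadamard constructions.** The Hadamard conjecture remains open (Egan et al., 2026). Combining Paley matrices through sums of primes is an idea used by de Launey & Gordon (2001) and Dong & Rudelson (2024). A preprint of Young (2026) gives $d-O(d^{3/4})$ orthogonal sign vectors whenever $4\mid d$. With (1), it improves width three to width one for $\varepsilon\ge Cd^{-1/4}$. Our proofs do not use it.

## 6 DISCUSSION: WHAT THE CHOICE OF BASIS CHANGES

**Does verification asymmetry survive?** It does on finite instances, for $4\nmid d$ and large $s$. Condition $X$ on a large centered box. Proposition 2 and the constructions remain valid. By the perturbation argument in Appendix A.4 of Anonymous (2027), $\sqrt{L_{\mathcal P}}$ changes by at most the sum of the $W_2$ changes in the marginals, uniformly in $\mathcal P$. Hence (2) persists, with a larger constant, for all sufficiently large boxes. Theorem 8 of that paper still refutes every full-support suboptimal plan with four edges.

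**Is basis-free width intrinsic to the data?** It depends on the ambient space. Take $d=2^j-1$ and $s\ge Cd^2$, so that $w_0(d,s)=d$. Append one zero coordinate to every point. Differences between the classes remain odd vectors, so a Hadamard basis of $\mathbb R^{d+1}$ gives an exact certificate of width one.

## 7 LIMITATIONS AND CONCLUSION

**Limitations.** The lower bound concerns orthogonal decompositions of the given space. The padding example shows that it does not extend to redundant frames. For $s^2\lesssim d\log^3d$, the bounds differ by logarithmic factors. We do not determine the zero-tolerance width of the cube outside Hadamard orders, or whether the term $1/\varepsilon$ in Theorem 9 is needed.

**Conclusion.** At fixed positive tolerance, a change of basis reduces the width of the parity cube to a constant. Spreading the two classes restores hardness in every basis, at a rate quadratic in the scale up to logarithms, precisely when four does not divide the dimension.

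## A PROOFS AND AUXILIARY RESULTS

### A.1 Results used

**(R1)** (Regev & Stephens-Davidowitz, 2017.) For all $x,y$ and positive definite $A$,
$$f_A(x)^2f_A(y)^2\le f_A(x+y)f_A(x-y).$$

**(R2)** (Regev & Stephens-Davidowitz, 2024.) If every sublattice of a lattice $\Lambda$ of rank at most $d$ has determinant at least one, then $\sum_{y\in\Lambda}\exp(-\pi\tau^2\|y\|^2)\le3/2$.

**(R3)** (Motzkin & Straus, 1965.) In a graph with independence number at most $\kappa$, nonnegative vertex weights satisfy
$$\sum_rv_r^2+2\sum_{\text{edges }\{r,t\}}v_rv_t\ge\frac1\kappa\Big(\sum_rv_r\Big)^2.$$

**(R4)** Every sufficiently large multiple $R$ of four is a sum of three Hadamard orders $h_i=R/3+O(R^{3/5})$. Indeed, $2(p+1)$ is a Hadamard order for every odd prime $p$ (Paley, 1933). The odd number $N=R/2-3$ is a sum of three primes, each within $N^{3/5}$ of $N/3$ (Matomäki et al., 2017, Theorem 1.1).

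We also use Poisson summation. The dual of $D$ is $D^*=\mathbb Z^d\cup(\xi+\mathbb Z^d)$. If $Z_A\in D^*$ has probabilities proportional to $\exp(-\pi z^\top Az)$, then

$$f_A(x)=\mathbb E\cos\big(2\pi\langle Z_A,x\rangle\big).\tag{3}$$

On any lattice, the same formula shows that a shifted Gaussian sum is at most the centered one. Finally, the coordinates of $X$ are independent and symmetric, and they satisfy the elementary bound $\mathbb EX_i^4\le C(1+s^2)^2$.

### A.2 Proof of Proposition 2

Couplings of the projections lift to couplings of $\mu^+$ and $\mu^-$. Every displacement in such a coupling is odd, which gives the first inequality.

The law of $X_i$ is a mixture of uniform laws on the sets $\{-j+\frac12,\dots,j-\frac12\}$, $j\ge1$. Split each set into consecutive pairs and exchange the points of each pair. This randomized move preserves the law of $X$ and reverses parity. It therefore couples $\mu^+$ to $\mu^-$ with displacement $\pm e_i$, so $V(E)\le\|P_Ee_i\|^2$. These $d$ numbers sum to $\dim E$. Taking $E=\mathbb R^d$ gives $W_2^2=1$. ∎

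### A.3 Proof of Lemma 5

**Bias is submultiplicative.** Fix $g$ with $2g\in D$, and put

$$\beta_A:=\frac{1-f_A(g)}{1+f_A(g)},\qquad F_A^\pm(x):=f_A(x)\pm f_A(x+g).$$

Since $f_A(x-g)=f_A(x+g)$, (R1) gives

$$f_A(x+g)\ge f_A(x)f_A(g).\tag{4}$$

Applying (4) also at $x+g$ yields $|F_A^-|\le\beta_AF_A^+$ everywhere.

On the torus $\mathbb R^d/D$ we have $f_A*f_B=\gamma f_{A+B}$ for a constant $\gamma>0$. Thus $F_A^\pm*F_B^\pm=2\gamma F_{A+B}^\pm$, and so $|F_{A+B}^-|\le\beta_A\beta_BF_{A+B}^+$. Evaluation at zero gives

$$\beta_{A+B}\le\beta_A\beta_B.\tag{5}$$

By continuity, it follows that

$$A\preceq B,\quad 2g\in D\quad\Longrightarrow\quad f_A(g)\le f_B(g).\tag{6}$$

**From bias to transport.** Since $V(E)\le1$, we may assume $\lambda\operatorname{tr}K\le1$. Define $\Gamma$ on $E$ by $\Gamma^{-1}=(\lambda K)^{-1}-s^{-2}I_E$. Then $0\prec\Gamma\preceq2\lambda K$.

Let $N\in E$ be independent of $X$, with density proportional to $\exp(-\pi u^\top\Gamma^{-1}u)$, and let $Y=P_EX+N$. Then

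$$\mathbb E\|N\|^2\le\lambda\operatorname{tr}K,\qquad\mathbb E\|Y\|^2\le Cs^2\dim E.$$

Given $Y=y$, completing the square shows that $X$ has probabilities proportional to $\exp(-\pi(x-x_y)^\top(\lambda A)^{-1}(x-x_y))$ for some center $x_y$. The two posterior parity probabilities are therefore in the ratio

$$f_{\lambda A}(\xi-x_y):f_{\lambda A}(\xi-x_y+e).$$

By (4) and (5) with $g=e$, they differ by at most $\beta_{\lambda A}\le(49/51)^\lambda\le\exp(-\lambda/25)$.

Let $p$ be the density of $Y$, and let $p^\pm$ be its densities given parity. We have shown that $|p^+-p^-|\le2\exp(-\lambda/25)p$. Leaving the common mass in place and coupling the rest arbitrarily gives

$$W_2^2(p^+,p^-)\le2\int\|y\|^2|p^+-p^-|\,dy\le4\exp(-\lambda/25)\,\mathbb E\|Y\|^2.$$

The triangle inequality $\sqrt{V(E)}\le2(\mathbb E\|N\|^2)^{1/2}+W_2(p^+,p^-)$ finishes the proof. ∎

### A.4 Proof of Lemma 6

The four cosets of $D$ in $D^*$ are represented by $0$, $e$, $\xi$ and $\xi'=\xi-e$. For a given $A$, put $a_g=f_{A^{-1}}(g)$. The probability that $Z_A\in g+D$ is proportional to $a_g$, so (3) gives

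$$f_A(e)=\frac{1+a_e-a_\xi-a_{\xi'}}{1+a_e+a_\xi+a_{\xi'}}.$$

If $f_A(e)<1/25$, then $a_\xi+a_{\xi'}>12/13$. Suppose that the lemma fails. Then for each $i$ there is $g_i\in\{\xi,\xi'\}$ with

$$f_{A_i^{-1}}(g_i)>6/13.$$

**Odd $d$.** Here $2g_1\in e+D$. By (6), and by (R1) with $x=y=g_1$,

$$f_{A_2}(e)\ge f_{A_1^{-1}}(e)\ge f_{A_1^{-1}}(g_1)^4>(6/13)^4>1/25,$$

a contradiction.

**The case $d\equiv2\pmod4$.** Two of the three $g_i$ agree, say $g_1=g_2=g$. Let $g'$ be the other element of $\{\xi,\xi'\}$. Then $2g\in D$ and $g+g'\in e+D$. Modulo one, we have $\langle g,g\rangle=\langle g,e\rangle=\frac12$ and $\langle g,g'\rangle=0$.

Take $A=A_1$ in the definition of $a_g$. Inequality (4) gives $a_e\ge a_ga_{g'}$, that is, $a_g+a_e\ge a_g(1+a_{g'})$. By (3),

$$f_{A_1}(g)=\frac{(1+a_{g'})-(a_g+a_e)}{(1+a_{g'})+(a_g+a_e)}\le\frac{1-a_g}{1+a_g}<\frac7{19}.$$

But (6) gives $f_{A_1}(g)\ge f_{A_2^{-1}}(g)>6/13>7/19$. ∎

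### A.5 Proof of Lemma 7

Let $k=\dim E$, $A_0=\sigma^2I_E\oplus S^2I_{E^\perp}$ and $\Lambda=A_0^{1/2}D^*$. Choose a sublattice $M\subseteq\Lambda$ that minimizes $\det M/(3\tau)^{\operatorname{rank}M}$, with $\det\{0\}=1$. A minimizer exists because only finitely many sublattices have determinant below a given bound. Minimality forces $M=\Lambda\cap\operatorname{span}M$. Set

$$n=\operatorname{rank}M,\qquad U=A_0^{-1/2}\operatorname{span}M,\qquad G=P_{E^\perp}U.$$

**Dimension.** A rank-$n$ sublattice of $D^*\subseteq\frac12\mathbb Z^d$ has determinant at least $2^{-n}$. The map $A_0^{1/2}$ multiplies $n$-dimensional volumes by at least $S^n(\sigma/S)^k$. Comparison with the zero sublattice gives $\det M\le(3\tau)^n$. Hence $(S/6\tau)^n\le(S/\sigma)^k$. Since $\log(S/6\tau)>1$, we obtain $\dim G\le n\le k\log(S/\sigma)$.

**Concentration on $U$.** Let $\overline\Lambda$ be the projection of $\Lambda$ orthogonally to $M$. By minimality, every rank-$j$ sublattice of $\overline\Lambda$ has determinant at least $(3\tau)^j$. Applying (R2) to $\overline\Lambda/(3\tau)$ gives $\sum_{y\in\overline\Lambda\setminus\{0\}}\exp(-\pi\|y\|^2/9)\le1/2$. Consequently,

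$$\sum_{y\in\overline\Lambda\setminus\{0\}}\exp(-\pi\|y\|^2)\le2^{-9}.$$

Let $B\succeq A_0$, and let $z\in D^*$ have image $y\in\overline\Lambda$. Decompose $z$ along $U$ and its $B$-orthogonal complement. Since shifted Gaussian sums are at most centered ones,

$$\frac{\Pr(Z_B\in z+U)}{\Pr(Z_B\in U)}\le\exp\Big(-\pi\min_{u\in U}(z+u)^\top B(z+u)\Big)\le\exp(-\pi\|y\|^2).$$

Summing over $y\ne0$ gives $\Pr(Z_B\notin U)\le2^{-9}$.

Both $A$ and $A'$ dominate $A_0$, and their quadratic forms agree on $U\subseteq E\oplus G$. Thus $Z_A$ and $Z_{A'}$ have the same law conditioned on $U$, and their total variation distance is at most $2^{-9}$. By (3), $|f_A(e)-f_{A'}(e)|\le2^{-8}<1/50$. ∎

### A.6 Proof of Theorem 4

Set

$$\lambda=\lceil100\ell\rceil,\qquad S^2=s^2/\lambda,\qquad\sigma^2=1/(ds^2).$$

If $S<20\tau$, then $s^2\le C\ell^3$, and (2) follows from $L_{\mathcal P}\le1$. So assume $S\ge20\tau$.

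Let $P_r$ be the projector onto $E_r$, and let $k_r=\dim E_r$. Apply Lemma 7 to each $E_r$, and let $Q_r$ be the projector onto the resulting subspace $G_r$. The overlaps $a_{rt}:=\operatorname{tr}(P_rQ_t)$ are nonnegative and satisfy

$$\sum_ra_{rt}=\dim G_t\le2k\ell.\tag{7}$$

**Any $\kappa+1$ blocks contain a weak one.** Fix a set $\mathcal I$ of $\kappa+1$ indices. For $r\in\mathcal I$, define on $E_r$

$$K_r:=\sigma^2I_{E_r}+\frac9{S^2}\sum_{t\in\mathcal I\setminus\{r\}}P_rQ_tP_r.$$

Form $A_r$ and $A_r'$ from $K_r$ as in Lemma 7. This is legitimate because $G_r$ does not depend on $K_r$. As $\Omega\to\infty$,

$$(A_r')^{-1/2}\longrightarrow B_r:=K_r^{-1/2}P_r+S^{-1}Q_r.$$

For distinct $r,t\in\mathcal I$, the definition of $K_r$ gives $\|K_r^{-1/2}P_rQ_t\|_{\rm op}\le S/3$. Since $P_rP_t=0$, expanding the product yields

$$\|B_rB_t\|_{\rm op}\le\tfrac13+\tfrac13+S^{-2}<1.$$

For large $\Omega$ we therefore have $\|(A_r')^{-1/2}(A_t')^{-1/2}\|_{\rm op}\le1$, which is equivalent to $(A_t')^{-1}\preceq A_r'$.

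Lemma 6 now gives $r\in\mathcal I$ with $f_{A_r'}(e)\ge1/25$. By Lemma 7, $f_{A_r}(e)\ge1/50$. Moreover,

$$\lambda\operatorname{tr}K_r=\frac{\lambda k_r}{ds^2}+\frac{9\lambda^2}{s^2}\sum_{t\in\mathcal I\setminus\{r\}}a_{rt},\qquad\exp(-\lambda/25)\le(2ds)^{-4}.$$

Lemma 5 therefore implies

$$V(E_r)\le\theta\Big(\frac{k_r}d+\max_{t\in\mathcal I\setminus\{r\}}a_{rt}\Big),\qquad\theta:=\frac{C\ell^2}{s^2}.\tag{8}$$

**Summation.** Put $v_r=(V(E_r)-\theta k_r/d)_+$ and $v=\sum_rv_r$. Join distinct indices $r,t$ if $v_r\le\theta a_{rt}$ or $v_t\le\theta a_{tr}$. By (8), this graph has independence number at most $\kappa$. Proposition 2 gives $v_r\le k/d$. Using (R3) and (7),

$$\frac{v^2}\kappa\le\frac kd\,v+2\theta\sum_tv_t\sum_ra_{rt}\le\Big(\frac kd+4\theta k\ell\Big)v.$$

Hence $L_{\mathcal P}\le v+\theta\le\kappa k/d+8\theta k\ell+\theta$, which is (2). ∎

### A.7 Proof of Theorem 8

We use two observations. First, a sign vector has odd inner product with an odd vector, so the span of $t$ rows of a Hadamard matrix of order $h$ has $\operatorname{sep}\ge t/h$. Second, suppose that the coordinates are partitioned into groups and that $F_a$ is supported on group $a$. An odd vector is odd on some group, so

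$$\operatorname{sep}\Big(\bigoplus_aF_a\Big)\ge\min_a\operatorname{sep}(F_a),$$

where each term on the right is computed within its group. Any family of orthogonal blocks can be completed by lines without decreasing its value.

**Part 1.** The rows of a Hadamard matrix give $d$ lines of value $1/d$. Conversely, suppose that an orthonormal basis has total value one. By (1), each of its vectors $u$ satisfies $\min_iu_i^2=1/d$. Multiplying the basis by $\sqrt d$ gives a Hadamard matrix.

**Part 2.** Since $\varepsilon<1$, a large choice of $C$ lets us assume that $d$ is large. Write $d=h_1+h_2+h_3$ by (R4). For $r\le\min_ih_i$, let $E_r$ be spanned by the $r$-th Hadamard row on each of the three groups. Then

$$L_{\mathcal P}\ge\frac{\min_ih_i}{\max_ih_i}\ge1-Cd^{-2/5}.$$

**Part 3.** We claim that every $\mathbb R^n$ contains a subspace $F$ with $\operatorname{sep}(F)\ge1-\varepsilon$ and $\dim F\le(1-\varepsilon)n+C$. For bounded $n$, take the whole space. Otherwise write $n=h_1+h_2+h_3+j$ with $0\le j\le3$. Take $\lceil(1-\varepsilon)h_i\rceil$ Hadamard rows on group $i$, together with the $j$ remaining coordinate axes.

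For odd $d$, use $F$ with $n=d$. For $d=2n$, use the two orthogonal blocks $E_\pm=\{(u,\pm u):u\in F\}$. If $(z,z')$ is odd, then so are $z\pm z'$, and

$$\|P_{E_\pm}(z,z')\|^2=\tfrac12\|P_F(z\pm z')\|^2\ge\tfrac12(1-\varepsilon).$$

In both cases $\dim F\le n=d/\kappa$. ∎

### A.8 Proof of Theorem 9

The first step is a first-moment argument of Minkowski–Hlawka type.

**Lemma 11 (Discarding dimensions).** *There are absolute constants $\eta>0$ and $b_0$ with the following property. Let $b\ge b_0$ be even, $j\in\{1,2,3,4\}$, $m=jb$ and $n=m-j$. Then some $B\in\mathbb R^{n\times m}$ with orthonormal rows satisfies*

$$\|Bz+u\|^2\ge1-1/b$$

*whenever $(z,u)\in\mathbb Z^m\times\mathbb Z^n$ is odd and $\|z\|\le\eta n$.*

*Proof.* Split the $m$ coordinates into $j$ groups of size $b$. Let $\Pi$ subtract the mean in each group, and put $\Lambda=\Pi\mathbb Z^m$. A group on which $z$ is not constant contributes $b^{-1}\sum_{i<i'}(z_i-z_{i'})^2\ge1-1/b$ to $\|\Pi z\|^2$. So nonzero points of $\Lambda$ have squared norm at least $1-1/b$.

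Let $T$ be a uniformly random isometry from the range of $\Pi$ onto $\mathbb R^n$. Call $y\in\Lambda\setminus\{0\}$ *bad* if $Ty$ is at distance less than one from $\mathbb Z^n\setminus\{0\}$. We show that, with probability tending to one as $n\to\infty$, no $y$ with $\|y\|\le\eta n$ is bad.

Comparing volumes, a centered ball of radius $R$ in $\mathbb R^p$ contains at most $(C(1+R/\sqrt p))^p$ integer points. Every $y\in\Lambda$ has an integer preimage with group means in $[-\frac12,\frac12]$, hence with squared norm at most $\|y\|^2+m/4$. Thus, for an absolute constant $C_0$,

$$\#\{y\in\Lambda:\|y\|\le R\}\le\big(C_0(1+R/\sqrt n)\big)^m.$$

If $\|y\|=R\ge1$, the first $n-2$ coordinates of $Ty$ are uniform in the ball of radius $R$ in $\mathbb R^{n-2}$. If $y$ is bad, they lie in a unit ball around an integer point of norm at most $R+1$. After enlarging $C_0$,

$$\Pr(y\text{ is bad})\le\big(C_0(1/R+1/\sqrt n)\big)^{n-2}.$$

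Put $R_0=8C_0^2$ and $\eta=1/R_0$, and consider three ranges.

- For $R_0\le\|y\|\le\sqrt n$, the expected number of bad points is at most $(2C_0)^m(2C_0/R_0)^{n-2}=O(2^{-n})$.
- For $\sqrt n\le\|y\|\le\eta n$, it is at most $(2C_0\eta\sqrt n)^m(2C_0/\sqrt n)^{n-2}=O(n^32^{-n})$.
- For $\|y\|<R_0$, at most $4R_0^2$ coordinates have absolute value at least $1/2$. Within each group the others are equal, since they differ by integers. So $y$ has an integer preimage with $O(1)$ nonzero entries, each $O(1)$, and there are $n^{O(1)}$ such points. Each coordinate of $Ty$ exceeds $1/4$ in absolute value with probability at most $2\exp(-n/(32R_0^2))$. If none does, every nonzero integer vector $u$ satisfies $\|Ty+u\|^2\ge\|y\|^2+\sum_a(u_a^2-|u_a|/2)\ge1$.

Fix a successful $T$ and put $B=T\Pi$. If $\Pi z=0$, then $z$ is even because $b$ is even, so $u\ne0$. If $\Pi z\ne0$ and $u=0$, the minimum norm of $\Lambda$ gives the bound. In the remaining case, use that $\Pi z$ is not bad. ∎

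**Parameters.** Choose an even $b$ between $C_1(s^2+1/\varepsilon)$ and twice that number, where $C_1$ is a large absolute constant. If $d\le100b$, the single block $\mathbb R^d$ suffices. Otherwise choose $j\in\{1,2,3,4\}$ such that $d':=d-j$ is divisible by four, and take $m,n,B$ from Lemma 11. Note that $b/2\le n<4b$.

Let $q$ be a power of two with $d'/(4n)<q\le d'/(2n)$. Then $q\ge4$, and $d'-nq\ge d'/2$ is a large multiple of four. By (R4),

$$d'=nq+h_1+h_2+h_3,\qquad h_i\ge d'/8\ge nq/4,$$

where the $h_i$ are Hadamard orders.

**Blocks.** The map

$$J:\mathbb R^m\times\mathbb R^{d-m}\to\mathbb R^{d'},\qquad J(z,y)=(Bz,y),$$

has orthonormal rows. Partition its output coordinates into $n$ small groups of size $q$, each beginning with one coordinate of $Bz$, and three large groups of sizes $h_i$. On each small group, use a Hadamard matrix of order $q$ whose first column consists of ones. On large group $i$, choose $q$ disjoint batches of $\lfloor h_i/q\rfloor$ Hadamard rows.

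For $r\le q$, let $F_r$ be spanned by row $r$ of every small group and batch $r$ of every large group. The subspaces $E_r=J^\top F_r$ are mutually orthogonal. They satisfy $\|P_{E_r}x\|=\|P_{F_r}Jx\|$ and $\dim E_r\le d'/q<16b$.

**Separation.** Let $x=(z,y)$ be odd, with $\|z\|\le\eta n$. If $y$ has odd sum on large group $i$, that group contributes at least $\lfloor h_i/q\rfloor/h_i\ge(1-4/n)/q$ to $\|P_{E_r}x\|^2$.

Otherwise consider the small groups. They contribute $\|Bz+u\|^2/q$, where $u_a$ is a signed sum of the coordinates of $y$ in group $a$. Signs do not affect parity, so $(z,u)$ is odd and Lemma 11 applies. In either case,

$$\|P_{E_r}x\|^2\ge(1-4/n)/q.\tag{9}$$

**Tails.** Let $\Sigma=\sum_{i\le m}X_i^2$. For large $C_1$, we have $\mathbb E\Sigma\le Cm(1+s^2)\le\eta^2n^2/8$ and $\operatorname{Var}\Sigma\le Cm(1+s^2)^2\le Cn^3$. Chebyshev's inequality gives $\Pr(\Sigma>\eta^2n^2/4)\le C/n$, with $C$ independent of $C_1$. Conditioning on parity at most doubles this probability.

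Under any coupling of $\mu^+$ and $\mu^-$, the displacement therefore satisfies (9) with probability at least $1-C/n$. Summing over the $q$ blocks,

$$L_{\mathcal P}\ge(1-4/n)(1-C/n)\ge1-\varepsilon$$

when $C_1$ is large enough. ∎

### A.9 Proof of Corollary 10

Theorem 4 gives

$$w_\varepsilon(d,s)\ge\frac{1-\varepsilon}{\kappa/d+C\ell^3/s^2}.$$

Together with Theorem 9, this proves the first claim. Under the hypotheses of the second claim, $d\ell^3/s^2\to0$, and Theorem 8(3) supplies the matching upper bound.

For the last claim, taking the constant in $s\ge Cd^2$ large makes the second term in the parentheses of (2) at most $1/(4d^2)$. If $k<d/\kappa$, then $\kappa k\le d-1$, so $L_{\mathcal P}\le1-3/(4d)<1-\varepsilon$. Theorem 8(3) gives equality. ∎
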